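# ON THE EXACT RATE OF CONVERGENCE OF NEWTON'S METHOD FOR A CLASS OF NONSYMMETRIC ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonsymmetric algebraic Riccati equations whose coefficients form a Z-matrix $K$, assuming only that a nonnegative solution exists. Newton's method is started at zero and, if $K$ is reducible, is restricted to a zero pattern determined by the graph of $K$. We show that it terminates, or converges with order exactly two, or has error $2^{-k}N+O(\gamma^k2^{-k^2/2})$ at step $k$, where $N\ne0$ and $\gamma$ depend on the equation. The last case occurs precisely when the restricted derivative at the minimal solution is singular. Thus quadratic convergence is impossible in the singular case, which answers a question of Guo and Laub, while the double Newton step converges superlinearly. The exponent $k^2/2$ is sharp. For irreducible $K$, the error is enclosed at every step between fixed multiples of a scalar Newton sequence times a rank-one matrix. A sharp entrywise error bound with a constant independent of the equation is also given.

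**Key words.** nonsymmetric algebraic Riccati equations, M-matrices, Newton's method, double Newton step, minimal nonnegative solution, convergence rate

**AMS subject classifications.** 15A24, 65H10, 65F45

## 1. Introduction

Transport theory and the theory of Markov chains lead to the equation

$$\mathcal R(X)=XCX-XD-AX+B=0, \tag{1.1}$$

where $X,B\in\mathbb R^{m\times n}$, $A\in\mathbb R^{m\times m}$, $C\in\mathbb R^{n\times m}$, and $D\in\mathbb R^{n\times n}$. In both applications

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}$$

is a Z-matrix, that is, it has no positive entry off the diagonal, and the minimal nonnegative solution $S$ is sought. All inequalities between matrices are entrywise.

Guo and Laub [11] assumed that $B>0$, $C>0$, and that $I\otimes A+D^T\otimes I$ is a nonsingular M-matrix. They proved that if $\mathcal R(X)\le0$ for some $X>0$, then the Newton iterates $X_k$ with $X_0=0$ increase to $S$ [11, Theorem 2.1]. The convergence is quadratic if the derivative $\mathcal R'_S$ is nonsingular. Otherwise it is either quadratic or linear with rate $1/2$ [11, Theorem 2.7], and they asked whether the first alternative can occur. For the second alternative they recommended the double Newton step of [10], whose error is $o(2^{-k})$ by their estimates.

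Monotone convergence was later proved when $K$ is a nonsingular or an irreducible singular M-matrix [6], [8]; see also [2], [14]. For reducible singular M-matrices with $Kv\ge0$ for some $v>0$, Guo [7] obtained quadratic convergence when zero is a simple eigenvalue of $\operatorname{diag}(I_n,-I_m)K$. This condition makes $\mathcal R'_S$ nonsingular.

Further results are available for fixed-point equations given by polynomials with nonnegative coefficients. Newton's method converges monotonically once the unknowns with value zero are removed [5], [3]. It eventually gains at least one bit per step for strongly connected systems, but other systems can require exponentially many steps per bit [3]. For a decomposed variant, the bound in [15] is $2^f$ steps per bit, where $f$ is the largest number of nonlinear components in a chain. These results do not determine the error for a given equation (1.1).

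We determine this error under the sole assumption that

$$K\text{ is a Z-matrix and }\mathcal R(X)\le0\text{ for some }X\ge0. \tag{1.2}$$

For reducible $K$, the iteration and the derivative are restricted to a subspace described in Section 2. The main result, Theorem 4.2, lists the three possible types of convergence. When the derivative at $S$ is singular, with a null space of any dimension, it gives

$$S-X_k=2^{-k}N+O(\gamma^k2^{-k^2/2}),\qquad N\ge0,\quad N\neq0 .$$

So the question in [11] has a negative answer. On the other hand, doubling the last step reduces the number of steps needed for accuracy $\epsilon$ from $\log_2(1/\epsilon)+O(1)$ to at most $\sqrt{2\log_2(1/\epsilon)}+O(1)$, where the $O(1)$ terms depend on the equation. Entrywise bounds valid from the first step are given in Section 3 and, for irreducible $K$, in Section 5.

The closest result of this kind known to us concerns a different method. For irreducible singular M-matrices in the critical case, Huang, Huang, Li, and Lin [12] split the error of the doubling algorithm into a linearly convergent rank-one part and a rapidly convergent remainder. For such matrices one can also recover quadratic convergence of the doubling algorithm by using a null vector of $K$ to change the equation [9]. Here the equation is left unchanged.

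We need some facts from [1]. For a Z-matrix $T$, let $\tau(T)$ be the smallest real part of its eigenvalues; it is itself an eigenvalue. We call $T$ an M-matrix if $\tau(T)\ge0$, so an M-matrix may be singular. Matrices of order one count as irreducible.

**Theorem 1.1.** *Let $T$ be a Z-matrix.*

1. *$\tau(T)>0$ if and only if $T^{-1}$ exists and is nonnegative.*
2. *If $T$ is irreducible, then $\tau(T)$ is simple and has positive left and right eigenvectors. If, in addition, $0\ne Tv\ge0$ for some $v>0$, then $\tau(T)>0$.*
3. *If $T'\ge T$ is a Z-matrix, then $\tau(T')\ge\tau(T)$. The inequality is strict if $T$ is irreducible and $T'\ne T$.*
4. *For $s>0$ we have $e^{-sT}\ge\operatorname{diag}(e^{-st_{ii}})$, and $e^{-sT}>0$ if $T$ is irreducible.*

Assumption (1.2) is in force throughout, and the trivial case $B=0$ is excluded. We use the Frobenius norm. The letter $\gamma$ denotes positive constants that may depend on the equation but not on $k$.

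## 2. Newton's method

The graph of $K$ has $m$ *row vertices* $i$ and $n$ *column vertices* $j$. Its arcs $i\to i'$, $i\to j$, $j\to i$, and $j\to j'$ correspond to the nonzero off-diagonal entries of $K$ coming from $a_{ii'}$, $b_{ij}$, $c_{ji}$, and $d_{jj'}$. We call them $A$-, $B$-, $C$-, and $D$-arcs. Put

$$\Omega=\{(i,j):\text{there is a path from }i\text{ to }j\},\qquad \mathcal V=\{X:\ x_{ij}=0\text{ for }(i,j)\notin\Omega\}.$$

If $X,Z\in\mathcal V$, then $B$, $AX$, $XD$, and $XCZ$ belong to $\mathcal V$. Hence $\mathcal R$ maps $\mathcal V$ into itself. Its derivative on $\mathcal V$ at $X$ is $-M_X$, where

$$M_X:\mathcal V\to\mathcal V,\qquad M_X(Z)=(A-XC)Z+Z(D-CX).$$

We regard $M_X$ as a matrix indexed by $\Omega$. It is a Z-matrix if $X\ge0$. Newton's method on $\mathcal V$ is

$$X_0=0,\qquad X_{k+1}=X_k+M_{X_k}^{-1}\mathcal R(X_k). \tag{2.1}$$

If $K$ is irreducible, as it is in [11], then $\mathcal V=\mathbb R^{m\times n}$. In general, (2.1) agrees with the unrestricted iteration whenever the latter is defined.

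We will use the following observation twice.

$(*)$ A path from a row vertex to a column vertex is a single $B$-arc, or begins with an $A$-arc, or ends with a $D$-arc, or contains a $C$-arc.

Our starting point is essentially known; see [3] and [14, Section 10].

**Theorem 2.1.** *Equation (1.1) has a minimal nonnegative solution $S$, and $S\le X$ whenever $X\ge0$ and $\mathcal R(X)\le0$. We have $s_{ij}>0$ exactly for $(i,j)\in\Omega$. In (2.1), every $M_{X_k}$ is a nonsingular M-matrix, $X_0\le X_1\le\cdots$, and $X_k\to S$. Moreover, $M_S$ is an M-matrix.*

*Proof.* Let $-A_2$ and $-D_2$ be the off-diagonal parts of $A$ and $D$. For $X\ge0$, the inequality $\mathcal R(X)\le0$ reads

$$(a_{ii}+d_{jj})x_{ij}\ge(B+A_2X+XD_2+XCX)_{ij}.$$

By $(*)$ and induction on the length of a path, the right side is positive on $\Omega$. So are $x_{ij}$ and $a_{ii}+d_{jj}$.

After division by $a_{ii}+d_{jj}$, equation (1.1) on $\mathcal V$ becomes $x=f(x)$, where $f$ is a polynomial map with nonnegative coefficients. The iterates $f^k(0)$ increase and are bounded by every such $X$. Their limit is therefore the minimal solution $S$, and it is positive on $\Omega$.

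For a map of this kind with a positive least fixed point, [3, Theorem 4.1] states that the Newton iterates $x_k$ for $x-f(x)=0$ with $x_0=0$ exist, increase to that fixed point, and satisfy $(I-f'(x_k))^{-1}=\sum_{p\ge0}f'(x_k)^p\ge0$. Scaling the equations does not change these iterates. The last assertion follows by continuity. □

The strongly connected components of the graph will be called *classes*. A class is *mixed* if it contains vertices of both kinds. We partition all matrices according to the classes and ignore empty blocks. Then $X\in\mathcal V$ means that $X_{\alpha\beta}=0$ unless $\alpha$ has access to $\beta$. A path with both ends in a class stays in that class, so

$$(XCZ)_{\alpha\alpha}=X_{\alpha\alpha}C_{\alpha\alpha}Z_{\alpha\alpha}\qquad(X,Z\in\mathcal V), \tag{2.2}$$

and similarly for $AX$, $XD$, $XC$, and $CX$. If $\alpha$ has access to $\beta$, define

$$M_{\alpha\beta}(Z)=(A-SC)_{\alpha\alpha}Z+Z(D-CS)_{\beta\beta}.$$

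The next lemma shows that singularity can arise only inside a mixed class. A related decomposition for quasi-birth-death processes is used in [4].

**Lemma 2.2.** *The matrix $M_S$ is block triangular, and its diagonal blocks $M_{\alpha\beta}$ are irreducible M-matrices. They are nonsingular for $\alpha\ne\beta$. If $\alpha$ is mixed, then $(M_SZ)_{\alpha\alpha}=M_{\alpha\alpha}(Z_{\alpha\alpha})$, and there is a positive rank-one matrix $P_\alpha$ with*

$$M_{\alpha\alpha}(P_\alpha)=\lambda_\alpha P_\alpha,\qquad P_\alpha C_{\alpha\alpha}P_\alpha=P_\alpha,\qquad\lambda_\alpha=\tau(M_{\alpha\alpha})\ge0. \tag{2.3}$$

*Proof.* Number the classes so that $\alpha\le\beta$ whenever $\alpha$ has access to $\beta$. Apart from $M_{\alpha\beta}(Z_{\alpha\beta})$, the block $(M_SZ)_{\alpha\beta}$ involves only blocks $Z_{\alpha'\beta'}$ with $0\le\beta'-\alpha'<\beta-\alpha$. This gives the triangular form and the formula for $(M_SZ)_{\alpha\alpha}$. The diagonal blocks are M-matrices because $M_S$ is one.

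A path between two row vertices of $\alpha$ consists of $A$-arcs and of pieces $i\to\cdots\to j\to i'$. For such a piece, $(SC)_{ii'}\ge s_{ij}c_{ji'}>0$. Hence $(A-SC)_{\alpha\alpha}$ is irreducible. Likewise $(D-CS)_{\beta\beta}$ is irreducible, and so is the Kronecker sum $M_{\alpha\beta}$.

Let $\alpha\ne\beta$. By (1.1), the $(i,j)$ entry of $M_{\alpha\beta}(S_{\alpha\beta})$ is

$$b_{ij}+\sum_{i'\notin\alpha}|a_{ii'}|s_{i'j}+\sum_{j'\notin\beta}s_{ij'}|d_{j'j}|+{\sum_{j',i'}}'s_{ij'}c_{j'i'}s_{i'j}\ \ge0, \tag{2.4}$$

where the last sum omits the pairs $j',i'$ that lie both in $\alpha$ or both in $\beta$. Among the paths from a row vertex of $\alpha$ to a column vertex of $\beta$, take a shortest one, with ends $i$ and $j$. None of its inner row vertices is in $\alpha$, and none of its inner column vertices is in $\beta$. By $(*)$, some term of (2.4) is positive. Since $S_{\alpha\beta}>0$, Theorem 1.1 shows that $M_{\alpha\beta}$ is nonsingular.

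Finally, let $\alpha$ be mixed. Take a positive right eigenvector $x$ of $(A-SC)_{\alpha\alpha}$ and a positive left eigenvector $y^T$ of $(D-CS)_{\alpha\alpha}$ as in Theorem 1.1. Since $C_{\alpha\alpha}\ne0$, we can arrange that $y^TC_{\alpha\alpha}x=1$. Then $P_\alpha=xy^T$ satisfies (2.3). □

A mixed class is called *critical* if $\lambda_\alpha=0$. Thus $M_S$ is singular if and only if there is a critical class.

Put $E_k=S-X_k$ and $L_k(Z)=E_kCZ+ZCE_k$. Then $M_{X_k}=M_S+L_k$ and $\mathcal R(X_k)=M_S(E_k)+E_kCE_k$. Substitution in (2.1) gives

$$(M_S+L_k)(E_{k+1})=E_kCE_k. \tag{2.5}$$

We compare this recursion with Newton's method for the scalar equation $t^2+\sigma t=0$, where $\sigma\ge0$. The scalar iteration function $\varphi_\sigma(t)=t^2/(\sigma+2t)$ is an increasing bijection of $(0,\infty)$. Since $1+\sigma/\varphi_\sigma(t)=(1+\sigma/t)^2$, its iterates are

$$\varphi_0^k(t)=2^{-k}t,\qquad\varphi_\sigma^k(t)=\frac{\sigma}{(1+\sigma/t)^{2^k}-1}\quad(\sigma>0). \tag{2.6}$$

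**Lemma 2.3.** *Let $0\le W\in\mathcal V$, $\sigma\ge0$, and $t>0$.*

1. *If $M_S(W)\ge\sigma WCW$ and $E_k\le tW$, then $E_{k+1}\le\varphi_\sigma(t)W$.*
2. *If $M_S(W)\le\sigma WCW$ and $E_k\ge tW$, then $E_{k+1}\ge\varphi_\sigma(t)W$.*

*The same statements hold for the $(\alpha,\alpha)$ blocks when $\alpha$ is mixed.*

*Proof.* Let $u=\varphi_\sigma(t)$. Then $u\le t/2$ and $\sigma u+u^2=(t-u)^2$. By (2.5),

$$M_{X_k}(uW-E_{k+1})=u\big(M_S(W)-\sigma WCW\big)+(t-u)^2WCW-(E_k-uW)C(E_k-uW).$$

In case 1, $|E_k-uW|\le(t-u)W$, so the right side is nonnegative. In case 2, $E_k-uW\ge(t-u)W\ge0$, so it is nonpositive. Now apply $M_{X_k}^{-1}\ge0$. By (2.2), the same argument applies to a diagonal block, since the corresponding block of $M_{X_k}$ is also a nonsingular M-matrix. □

For $\sigma=0$, part 1 is the cone vector argument of [3]. Lemma 2.2 makes it applicable to every reducible $K$, and (2.3) allows both parts to be used with the same matrix.

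**Corollary 2.4.** *There is $W\in\mathcal V$ with $W\ge S$ and $M_S(W)\ge0$. For any such $W$,*

$$0\le E_k\le2^{-k}W,\qquad k\ge0. \tag{2.7}$$

*If $\alpha$ is mixed and $\xi>0$ is chosen so that $S_{\alpha\alpha}\ge\xi P_\alpha$, then*

$$(E_k)_{\alpha\alpha}\ge\varphi_{\lambda_\alpha}^k(\xi)P_\alpha,\qquad k\ge0. \tag{2.8}$$

*Proof.* Set $W_{\alpha\alpha}=P_\alpha$ for mixed $\alpha$. Determine the other blocks, in order of increasing $\beta-\alpha$, so that all entries of $(M_SW)_{\alpha\beta}$ equal one. Then $M_{\alpha\beta}(W_{\alpha\beta})>0$, and so $W_{\alpha\beta}>0$. A large multiple of $W$ has the required properties. Both bounds follow from Lemma 2.3 by induction. □

*Remark 2.1.* Suppose that $K$ is an M-matrix. For mixed $\alpha$, (2.2) and the construction of $S$ show that $S_{\alpha\alpha}$ is the minimal solution for the irreducible block of $K$ belonging to $\alpha$. By [6], [7], the matrices $(A-SC)_{\alpha\alpha}$ and $(D-CS)_{\alpha\alpha}$ are then M-matrices, and $\alpha$ is critical exactly when that block is critical in the usual sense. By (2.8) and Theorem 1.1, the $(\alpha,\alpha)$ blocks of $A-X_kC$ and $D-CX_k$ are nonsingular M-matrices. The diagonal blocks for the other classes are those of $A$ and $D$. Hence the unrestricted Newton iteration is well defined, and coincides with (2.1), provided only that $I\otimes A+D^T\otimes I$ is nonsingular.

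## 3. A uniform error bound

For $0<z\le1$, let $S(z)$ be the minimal nonnegative solution of (1.1) with $B$ replaced by $zB$. By Theorem 2.1, it exists and $S(z)\le S$. Define nonnegative matrices in $\mathcal V$ by

$$S_1=M_0^{-1}(B),\qquad S_p=M_0^{-1}\Big(\sum_{l=1}^{p-1}S_lCS_{p-l}\Big)\quad(p\ge2),$$

where $M_0(Z)=AZ+ZD$. The next lemma is a form of the classical fact that a Newton step doubles the number of correct terms of a power series; see [13] for systems with nonnegative coefficients.

**Lemma 3.1.** *We have $S(z)=\sum_{p\ge1}z^pS_p$ and $X_k\ge\sum_{p<2^k}S_p$.*

*Proof.* Since $S(z)=M_0^{-1}(zB+S(z)CS(z))$, induction shows that all partial sums of the series are at most $S(z)$. The sum solves the same equation, so it equals $S(z)$.

Write $T_p=\sum_{l<p}S_l$, so that $X_0=T_1=0$. Suppose that $X_k\ge T_q$ with $q=2^k$. Put $X=X_{k+1}$ and $\Delta=X-X_k$. Since $0\le\Delta\le X-T_q$, (2.1) gives

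$$M_0(X)=B+XCX-\Delta C\Delta\ \ge\ B+T_qCX+(X-T_q)CT_q.$$

If $X\ge T_p$ and $q\le p<2q$, the right side is at least $B+\sum_{l+l'\le p}S_lCS_{l'}=M_0(T_{p+1})$, because in each term $l<q$ or $l'<q$. So $X\ge T_{p+1}$. Starting with $p=q$, we arrive at $X\ge T_{2q}$. □

**Theorem 3.2.** *Under (1.2), for all $k\ge0$ and $0<z<1$,*

$$0\le S-X_k\le\frac{S-S(z)}{1-z^{2^k}}. \tag{3.1}$$

*In particular, $S-X_k\le1.59\,\big(S-S(1-2^{-k})\big)$ for $k\ge1$.*

*Proof.* By Lemma 3.1,

$$(1-z^{2^k})E_k\le\sum_{p\ge2^k}(1-z^p)S_p\le S-S(z).$$

For $z=1-2^{-k}$ we have $z^{2^k}\le1/e$, and $e/(e-1)<1.59$. □

Thus the error in each entry after $k$ steps is at most 1.59 times the change in that entry caused by a relative perturbation of size $2^{-k}$ in $B$. This holds for all dimensions, whether or not $M_S$ is singular. Example 6.2 shows that the factor in (3.1) is the best possible.

## 4. The rate of convergence

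The double Newton step from $X_k$ produces

$$Y_k=X_k+2M_{X_k}^{-1}\mathcal R(X_k)=2X_{k+1}-X_k.$$

As in [11], this matrix is not fed back into the iteration. Its error is $F_k=S-Y_k=2E_{k+1}-E_k$. The key to the singular case is that $F_k$ satisfies a homogeneous linear recursion and stays away from the null directions of $M_S$.

**Lemma 4.1.** *For all $k\ge0$,*

$$(M_S+L_{k+1})(F_{k+1})=\tfrac12L_k(F_k) \tag{4.1}$$

*and*

$$\|F_k\|\le\gamma\|M_S(F_k)\|. \tag{4.2}$$

*Proof.* From (2.5) and $L_k(E_k)=2E_kCE_k$ we get

$$(M_S+L_k)(F_k)=-M_S(E_k),\qquad M_S(E_{k+1})=-\tfrac12L_k(F_k). \tag{4.3}$$

Together these give (4.1).

For (4.2), we may assume that $M_S$ is singular. Write $F_k=G+U$, where $G\in\operatorname{Ker}M_S$ and $U$ is orthogonal to $\operatorname{Ker}M_S$. Then $\|U\|\le\gamma\|M_S(F_k)\|$. By Lemma 2.2, $G_{\alpha\alpha}=g_\alpha P_\alpha$ for each critical $\alpha$. All other diagonal blocks of $M_S$ are nonsingular, so the numbers $g_\alpha$ determine $G$ linearly. Hence $\|G\|\le\gamma\max_\alpha|g_\alpha|$.

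Fix a critical $\alpha$. A positive left null vector of $M_{\alpha\alpha}$ defines a linear functional $\omega$ on the $(\alpha,\alpha)$ blocks. We normalize it by $\omega(P_\alpha)=1$. Apply $\omega$ to the $(\alpha,\alpha)$ block of the first identity in (4.3). Both terms containing $M_S$ vanish, and by (2.2),

$$g_\alpha\,\omega\big((E_k)_{\alpha\alpha}C_{\alpha\alpha}P_\alpha+P_\alpha C_{\alpha\alpha}(E_k)_{\alpha\alpha}\big)=-\omega\big((L_kU)_{\alpha\alpha}\big).$$

By (2.8) and (2.3), the coefficient of $g_\alpha$ is at least $2^{1-k}\xi$. By (2.7), the right side has modulus at most $\gamma2^{-k}\|U\|$. Therefore $|g_\alpha|\le\gamma\|U\|$, and (4.2) follows. □

We can now prove the main result.

**Theorem 4.2.** *Assume (1.2), and let $X_k$ be given by (2.1). Exactly one of the following cases occurs.*

1. *There is no mixed class. Then $X_k=S$ whenever $2^k>\min(m,n)$.*
2. *There is a mixed class, and $M_S$ is nonsingular. Then $\|S-X_{k+1}\|\le\gamma\|S-X_k\|^2$, and $\lim\|S-X_k\|^{1/2^k}$ exists and lies in $(0,1)$.*
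3. *$M_S$ is singular. Then there is a nonzero $N\ge0$ in $\operatorname{Ker}M_S$ such that*

$$S-X_k=2^{-k}N+O(\gamma^k2^{-k^2/2}). \tag{4.4}$$

*In case 3 we also have*

$$\|S-Y_{k+1}\|\le\gamma2^{-k}\|S-Y_k\|\quad(k\ge0),\qquad S-Y_k=O(\gamma^k2^{-k^2/2}). \tag{4.5}$$

*Proof.* The cases are exhaustive, and they are exclusive by Lemma 2.2.

*Case 1.* Since $M_0^{-1}$ is a polynomial in $M_0$, induction on $p$ shows that $(S_p)_{ij}\ne0$ only if some walk from $i$ to $j$ contains $p$ $B$-arcs. If $p>\min(m,n)$, two of them have the same tail or the same head. The walk then contains a closed walk through a $B$-arc, which lies in a mixed class. Hence $S_p=0$ for $p>\min(m,n)$, and Lemma 3.1 gives the assertion.

*Case 2.* By (2.5), $0\le E_{k+1}\le M_S^{-1}(E_kCE_k)$, which gives the quadratic estimate. With the same $\gamma$, the sequence $(\gamma\|E_k\|)^{1/2^k}$ is nonincreasing and is eventually less than one. By (2.6) and (2.8), applied to a mixed class $\alpha$, its limit is at least $\xi/(\xi+\lambda_\alpha)>0$.

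*Case 3.* Lemma 4.1 and (2.7) give

$$\|F_{k+1}\|\le\gamma\big\|\tfrac12L_k(F_k)-L_{k+1}(F_{k+1})\big\|\le\gamma2^{-k}\big(\|F_k\|+\|F_{k+1}\|\big).$$

For large $k$, the last term can be absorbed on the left, and we obtain the first inequality in (4.5). It extends to the finitely many other $k$, with a larger $\gamma$, since $F_{k+1}=\frac12M_{X_{k+1}}^{-1}L_k(F_k)$. Consequently $\|F_k\|\le\gamma^k2^{-k(k-1)/2}\|F_0\|$, which completes (4.5).

Now $2^{k+1}E_{k+1}-2^kE_k=2^kF_k$ is summable. So $2^kE_k$ has a limit $N\ge0$, and by (4.5),

$$E_k-2^{-k}N=-\sum_{l\ge k}2^{l-k}F_l=O(\|F_k\|).$$

This is (4.4). For a critical class, $N_{\alpha\alpha}\ge\xi P_\alpha>0$ by (2.8). Finally, $M_S(N)=-\lim2^kL_k(F_k)=0$ by (4.3). □

**Corollary 4.3.** *If $M_S$ is singular, then*

$$\lim_{k\to\infty}\frac{\|S-X_{k+1}\|}{\|S-X_k\|}=\frac12,\qquad\lim_{k\to\infty}4^k\mathcal R(X_k)=NCN\ne0.$$

*In all three cases there is a number $k_0$, depending on the equation, such that $\|S-Y_k\|\le\epsilon$ whenever $0<\epsilon<1$ and $k\ge\sqrt{2\log_2(1/\epsilon)}+k_0$.*

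*Proof.* The limits follow from (4.4) and $\mathcal R(X_k)=M_S(E_k)+E_kCE_k$. For critical $\alpha$ we have $(NCN)_{\alpha\alpha}\ge\xi^2P_\alpha$. In all three cases $\|F_k\|\le2^{-(k-k_0)^2/2}$ for $k\ge k_0$, if $k_0$ is large enough. □

*Remark 4.1.* The hypotheses of [11, Theorem 2.1] imply (1.2) and $\mathcal V=\mathbb R^{m\times n}$. So the quadratic alternative in [11, Theorem 2.7] never occurs. Algorithm 4.4 of [11] tries the double step when the ratio of successive residual norms is near $1/4$. By Corollary 4.3, the sequence (2.1) passes this test for all large $k$ whenever $M_S$ is singular.

## 5. The irreducible case

Let $K$ be irreducible. There is then a single class, and we write $P=xy^T$ and $\lambda$ for the quantities in (2.3). For $Z>0$, call the numbers $z_{ij}/(x_iy_j)$ the *scaled entries* of $Z$. Let $r(Z)$ be the largest ratio of two scaled entries in the same column, and let $r'(Z)$ be the largest such ratio in the same row.

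**Theorem 5.1.** *Assume (1.2), let $K$ be irreducible, and put $\kappa=r(S)r'(S)$. There is a unique $t_0>0$ such that the scalar Newton sequence $t_k=\varphi_\lambda^k(t_0)$ satisfies both*

$$\kappa^{-1}t_kP\le S-X_k\le\kappa\,t_kP\qquad\text{for all }k\ge0 \tag{5.1}$$

*and*

$$S-X_k=t_k\big(P+O(q^k)\big)\qquad\text{for some }q\in(0,1). \tag{5.2}$$

*The number $t_0$ lies between the smallest and the largest scaled entry of $S$.*

*Proof.* The substitution $X=\operatorname{diag}(x)\tilde X\operatorname{diag}(y)$ preserves (1.2) and commutes with Newton's method. We may therefore assume that all entries of $x$ and $y$ are one.

Let $\xi_k$ and $\zeta_k$ be the smallest and the largest entry of $E_k$. Lemma 2.3 with $W=P$ and $\sigma=\lambda$ gives

$$0<\varphi_\lambda(\xi_k)\le\xi_{k+1}\le\zeta_{k+1}\le\varphi_\lambda(\zeta_k).$$

The intervals $\varphi_\lambda^{-k}([\xi_k,\zeta_k])$ are thus nested. Choose $t_0$ in all of them, so that $\xi_k\le t_k\le\zeta_k$. It suffices to prove that $\zeta_k/\xi_k\le\kappa$ and $\zeta_k/\xi_k=1+O(q^k)$. Uniqueness then follows from (2.6), since the ratio of two distinct scalar sequences does not tend to one.

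Let $a=\tau(A-SC)$. The matrix $\Pi(s)=e^{as}e^{-s(A-SC)}$ has row sums one and is positive for $s>0$. Rewrite (2.5) as

$$(A-SC)E_{k+1}+E_{k+1}(D-CX_k)=E_kC(E_k-E_{k+1}).$$

By Theorem 1.1, $a+\tau(D-CX_k)>a+\tau(D-CS)=\lambda\ge0$. Hence

$$E_{k+1}=\int_0^\infty\Pi(s)E_kG_k(s)\,ds,\qquad G_k(s)=e^{-as}C(E_k-E_{k+1})e^{-s(D-CX_k)}\ge0. \tag{5.3}$$

For $r\ge1$, the set $\mathcal K_r=\{w\ge0:\max w\le r\min w\}$ is a closed convex cone that $\Pi(s)$ maps into itself. With $r=r(E_k)$, it contains the columns of $E_k$, and hence by (5.3) those of $E_{k+1}$. So $r(E_k)$ is nonincreasing. The transposed equation gives the same conclusion for $r'(E_k)$. Therefore

$$\zeta_k/\xi_k\le r(E_k)r'(E_k)\le\kappa, \tag{5.4}$$

which proves (5.1).

If $\lambda=0$, then $\operatorname{Ker}M_S$ is spanned by $P$, and (4.4) gives $\zeta_k/\xi_k=1+O(q^k)$.

Let $\lambda>0$. Then $\zeta_{k+1}\le\kappa^2\xi_k^2/\lambda$, so $E_k-E_{k+1}\ge\frac12\xi_kP$ for large $k$. Let $E'$ be the part of the integral (5.3) over $[1,2]$. On this interval, $e^{-as}e^{-s(D-CX_k)}$ is bounded below by a positive multiple of $I$, uniformly in $k$. Since $PCP=P$ and $\Pi(s)P=P$, the matrix $E'$ is at least a fixed positive multiple of $\xi_k^2P$. Thus $E'\ge\delta E_{k+1}$ for all large $k$, with a fixed $\delta\in(0,1)$.

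Let $\eta\in(0,1)$ be a lower bound for the entries of $\Pi(s)$ on $[1,2]$. Multiplication by such a $\Pi(s)$ shrinks $\max w-\min w$ by at least the factor $1-\eta$ and does not decrease $\min w$. So the columns of $E'$ lie in $\mathcal K_{1+(1-\eta)(r-1)}$, where $r=r(E_k)$, while those of $E_{k+1}-E'$ lie in $\mathcal K_r$. For the corresponding splitting $w=w'+w''$ of a column of $E_{k+1}$,

$$\max w-\min w\le(r-1)\big((1-\eta)\min w'+\min w''\big)\le(r-1)(1-\eta\delta)\min w.$$

Hence $r(E_k)-1$ tends to zero geometrically. So does $r'(E_k)-1$, and (5.4) completes the proof. □

*Remark 5.1.* For $\lambda>0$, (5.2) gives $\lim\|E_{k+1}\|/\|E_k\|^2=1/(\lambda\|P\|)$, which is the exact constant in [11, Theorem 2.3]. For $\lambda=0$ it gives $N=t_0P$.

In the latter case, the geometric factor in (4.5) can be made explicit.

**Proposition 5.2.** *In Theorem 5.1, let $\lambda=0$ and $mn>1$. Put $a=\tau(A-SC)$, and let $\mu$ be the smallest modulus of a nonzero eigenvalue of $A-SC-aI$ or $D-CS+aI$. Then*

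$$\limsup_{k\to\infty}\big(2^{k(k+1)/2}\|S-Y_k\|\big)^{1/k}\le t_0/\mu. \tag{5.5}$$

*Proof.* Let $L(Z)=PCZ+ZCP$, so that $2^kL_k\to t_0L$. By (4.1) and (4.5),

$$2^{k+1}M_S(F_{k+1})=t_0L(F_k)+o(\|F_k\|).$$

Since $M_S(P)=0$ and $L(P)=2P$, both operators act on the quotient of $\mathbb R^{m\times n}$ by the span of $P$. There $M_S$ is invertible, because zero is a simple eigenvalue. Let $T=M_S^{-1}L$ on the quotient. By (4.2), $\|F_k\|$ is comparable to the norm of the coset $[F_k]$. Hence

$$2^{k+1}[F_{k+1}]=t_0T[F_k]+o(\|[F_k]\|).$$

Using norms for which $\|T\|$ approaches the spectral radius $\rho(T)$, we see that the left side of (5.5) is at most $t_0\rho(T)$.

The space $\mathcal U=\{xv^T+wy^T\}$ contains $P$ and the range of $L$. On $\mathcal U$, the operator $L$ is the identity modulo $P$. Also

$$M_S(xv^T+wy^T)=xv^T(D-CS+aI)+(A-SC-aI)wy^T.$$

So the nonzero eigenvalues of $T$ are the reciprocals of the nonzero eigenvalues of these two matrices, and $\rho(T)=1/\mu$. □

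## 6. Examples

The first example shows that (4.4), (4.5), and (5.5) are sharp, even under the hypotheses of [11].

*Example 6.1.* Let $m=1$, $n=2$, and

$$A=5,\qquad B=(20,\ 5),\qquad C=\begin{pmatrix}1\\1\end{pmatrix},\qquad D=\begin{pmatrix}8&-3\\-2&7\end{pmatrix}.$$

Then $S=(3,\ 2)$ is a solution, with $A-SC=0$ and $D-CS=5\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Identity (2.5) holds for any solution. With $h_k=E_kC$, it reads

$$h_kE_{k+1}+E_{k+1}(D-CS)+h_{k+1}E_k=h_kE_k.$$

Multiplying by $C$ gives $h_k=5\cdot2^{-k}$. Multiplying by $w=(1,-1)^T$ gives $(h_k+10)E_{k+1}w=\frac12h_kE_kw$. Therefore

$$S-X_k=2^{-k-1}(5+p_k,\ 5-p_k),\qquad S-Y_k=p_{k+1}(-1,\ 1),\qquad p_k=\prod_{l=1}^k\frac1{1+2^l}.$$

In particular $X_k\to S$, so $S$ is minimal. The sequence $2^{k(k+1)/2}p_k$ has a positive limit, so the exponent $k^2/2$ cannot be improved. Here $t_0=5$ and $\mu=10$, and equality holds in (5.5). Table 6.1 lists values of these formulas.

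**Table 6.1.** *Largest entrywise error in Example 6.1 after $k$ Sylvester equations have been solved.*

| $k$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $X_k$ | $6.3\cdot10^{-1}$ | $1.6\cdot10^{-1}$ | $3.9\cdot10^{-2}$ | $9.8\cdot10^{-3}$ | $2.4\cdot10^{-3}$ |
| $Y_{k-1}$ | $6.7\cdot10^{-2}$ | $4.4\cdot10^{-4}$ | $2.0\cdot10^{-7}$ | $6.1\cdot10^{-12}$ | $1.2\cdot10^{-17}$ |

*Example 6.2.* We show that the factor in (3.1) cannot be reduced for any $k$ and $z$. Let $m=n=2^k$. For $0\le i\le n$, let $\nu(i)$ be the largest $h\le k$ such that $2^h$ divides $i$. Take

$$A=\operatorname{diag}(\epsilon^{\nu(i-1)}),\qquad D=\operatorname{diag}(\epsilon^{\nu(j)}),\qquad B=A+D,\qquad 0<\epsilon<1,$$

and let $C$ have ones on the superdiagonal and zeros elsewhere. Then $S$ is upper triangular, $s_{ii}=1$, and

$$s_{ij}=w_{ij}\sum_{l=i}^{j-1}s_{il}s_{l+1,j},\qquad w_{ij}=\frac1{a_{ii}+d_{jj}}\qquad(i<j).$$

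So $s_{1n}$ is a sum over all complete binary bracketings of $1,\dots,n$. Each term is the product of the weights $w_{ij}$ of its brackets $[i,j]$.

The matrix $S_p$ is supported on $j-i+1=p$. Hence $s_{1n}(z)=z^ns_{1n}$, and the $(1,n)$ entry of the right side of (3.1) is $s_{1n}$. By Lemma 3.1, $E_l$ vanishes for $j-i+1<2^l$. Induction using (2.5) then shows that $(E_k)_{1n}$ is the term of $s_{1n}$ belonging to repeated bisection.

As $\epsilon\to0$, the weight $w_{ij}$ has order $\epsilon^{-\min(\nu(i-1),\nu(j))}$. A bracketing thus contributes a term of order $\epsilon^{-(n_1+\cdots+n_k)}$, where $n_h$ counts its brackets that are unions of dyadic intervals of length $2^h$. Brackets are nested or disjoint, so $n_h\le2^{k-h+1}-1$, and equality requires every dyadic interval of length $2^h$ to be a bracket. Repeated bisection attains equality for all $h$, and no other bracketing does. Hence $(E_k)_{1n}/s_{1n}\to1$.

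*Example 6.3.* The restriction to $\mathcal V$ matters when $K$ is reducible. For $A=\operatorname{diag}(3/2,1/2)$, $D=\operatorname{diag}(1/2,3/2)$, and $B=C=I$, we have $X_1=I/2$, and the unrestricted derivative at $X_1$ is singular. For $A=\operatorname{diag}(2,1)$, $D=\operatorname{diag}(1,2)$, $B=2I$, and $C=I$, the unrestricted derivative at $S=I$ is singular. However, $M_S$ is the identity on $\mathcal V$, and case 2 of Theorem 4.2 applies.

## 7. Conclusions

For every Riccati equation with a Z-matrix $K$ and a nonnegative solution, Newton's method on the pattern space $\mathcal V$, started at zero, terminates, has order exactly two, or has rate exactly $1/2$. The last case is the one with a singular derivative on $\mathcal V$. There the error is $2^{-k}N$ up to a superlinearly small remainder, and one double step removes the leading term. For irreducible $K$, a single scalar Newton sequence describes all entries of the error at all steps, up to a fixed factor.

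All results assume exact arithmetic, and the effect of rounding on the double step has not been analyzed. The constants in Theorem 4.2 depend on the equation. The constant in Theorem 3.2 does not, but for a singular scalar equation that bound decays only like $2^{-k/2}$. We do not know whether $S-X_k\le c(m,n)\big(S-S(1-4^{-k})\big)$ holds for $k\ge1$ with a constant depending only on the dimensions. By Example 6.2, some dependence on the dimensions would be necessary.
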